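Claude

*Autonomous unpublished manuscript*

ALMOST EVERYWHERE GRADIENT CONVERGENCE IN LATTICE APPROXIMATIONS OF STOCHASTIC PROGRAMS

**Abstract**

Birge and Qi asked whether the gradients of approximating expectational functionals converge at almost every point. We study this question for arbitrary locally Lipschitz losses $u(x-\xi)$, where $\xi\in\Re^n$ has a bounded, compactly supported, almost everywhere continuous density and is discretized by rank-one lattice rules. For independent uniformly random generators and increasing sizes $N_\nu$ with $\sum 1/N_\nu<\infty$, we give the complete answer in every dimension $n\ge2$. If $n\ge3$, then with probability one the approximate gradients diverge almost everywhere for some Lipschitz loss, however fast the sizes grow. If $n=2$, a condition on growth and divisibility decides. For sizes that are powers of one prime, convergence for all losses holds with probability one if and only if $\sum N_\nu/N_{\nu+R}<\infty$ for some $R$. It thus fails for $N_\nu=2^\nu$ and holds for $N_\nu=2^{\nu^2}$. For prime power sizes in the plane we also determine when every equidistributed choice of generators works. The negative results come from a Kakeya-type construction, and the positive results from a maximal inequality for planar lattices that need not be nested. The same classification holds for the strong law of large numbers for shifted lattice rules with bounded integrands.

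**Keywords:** approximation, gradient convergence, lattice rule, maximal inequality, stochastic programming.

## Section 1. Introduction

Consider a stochastic program with a *loss function* $u$:

$$\text{minimize } E_u(x)=\int u(x-\xi)\,P(d\xi)\quad\text{subject to } x\in X\subseteq\Re^n, \tag{1.1}$$

where

- $u:\Re^n\to\Re$ is locally Lipschitz, but not necessarily convex,
- $P$ has a density $\rho$ that is bounded, has bounded support and is continuous almost everywhere.

These assumptions hold throughout. They make $E_u$ continuously differentiable. In computation, $P$ is replaced by discrete measures $P_\nu$ converging to it in distribution, and an algorithm sees only the gradients of

$$E_u^\nu(x)=\int u(x-\xi)\,P_\nu(d\xi).\tag{1.2}$$

Birge and Qi [2] asked, for general Lipschitz integrands, whether the approximate gradients converge to the true gradient outside a set of Lebesgue measure zero. They proved that they do for convex integrands, building on Wets [24], and for piecewise smooth integrands. They also proved it when the $P_\nu$ have densities converging in $L^1$. This leaves the case of a general Lipschitz loss with a discrete approximation.

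Most later work concerns independent sampling and uniform or graphical convergence. Davis and Drusvyatskiy [6] obtained rates for weakly convex integrands. Tian and Royset showed that uniform laws fail in general [21] and hold under separability or definability conditions [22]. Le [12] studied graphical stability of set-valued integrals under perturbations of the measure. We ask a different question: which fixed discretizations give almost everywhere convergence for *every* locally Lipschitz loss? Borrowing a term of Wang [23], we call them *differentially stable*.

We study lattice rules [19], a standard source of scenarios in stochastic programming [13] [15]. In one dimension they are Riemann sums. Jessen [9] proved almost everywhere convergence of Riemann sums along nested grids, and Ross and Stromberg [16] extended this to nested subgroups. Rudin [18] proved divergence, for a bounded function, when the sizes contain arbitrarily large sets in which no member divides the least common multiple of the others. Further positive cases are due to Dubins and Pitman [7] and Karagulyan [10]; see the survey [17]. Now suppose that $n\ge2$, the sizes are powers of a prime, and a new generator is chosen for each size. Then the lattices are in general not nested, and Rudin's obstruction is absent. We know of no earlier result that decides this case.

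Our main result, Theorem 5.1, covers independent uniformly random generators and all increasing sizes with $\sum1/N_\nu<\infty$. For $n\ge3$, the scheme is unstable with probability one. For $n=2$, it is stable with probability one exactly when only finitely many primes divide the sizes and the powers of each are sufficiently sparse. For $n=2$ and sizes that are powers of one prime, Theorem 5.2 shows that all equidistributed choices of generators are stable exactly when $\liminf_\nu \log N_{\nu+R}/\log N_\nu>1$ for some $R$. For example:

| sizes $N_\nu$ | $n=1$ (Jessen) | $n=2$, random generators | $n=2$, worst equidistributed generators | $n\ge3$, random generators |
|---|---|---|---|---|
| $2^\nu$ | stable | unstable | unstable | unstable |
| $2^{\nu^2}$ | stable | stable | unstable | unstable |
| $2^{2^\nu}$ | stable | stable | stable | unstable |

Section 2 shows that a maximal inequality implies stability. Section 3 identifies an arithmetic configuration, which we call a tree, that forces instability. It includes Rudin's example with prime sizes, but it also occurs among lattices of prime power size. The argument adapts the random Kakeya sets of Bateman and Katz [1]; related $p$-adic sets were studied by Caruso [3]. Section 4 proves the planar maximal inequality, starting from the selection method of Córdoba and Fefferman [4]. Section 5 combines the two to obtain the classification. Section 6 gives consequences for algorithms and for randomly shifted rules.

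## Section 2. Loss Functions and Lattice Rules

Let $\mathbb T=\Re^n/\mathbb Z^n$. We identify functions and sets on $\mathbb T$ with periodic ones on $\Re^n$. We write $|U|$ for Lebesgue measure on $\mathbb T$ and $\|g\|_q$ for the norm of $L^q(\mathbb T)$.

All our lattices $\Lambda$ contain $\mathbb Z^n$. Let $A_\Lambda g(x)$ be the average of $g(x+\lambda)$ over the finite group $\Lambda/\mathbb Z^n$. The operator $A_\Lambda$ is the conditional expectation onto the $\Lambda$-invariant functions, and

$$A_\Lambda A_{\Lambda'}=A_{\Lambda+\Lambda'}.\tag{2.1}$$

A *lattice scheme* consists of sizes $N_1<N_2<\cdots$ and generators $z_\nu\in\mathbb Z^n$ with first coordinate $1$. Its lattices and their duals are

$$\Lambda_\nu=\mathbb Z^n+\mathbb Z\,z_\nu/N_\nu,\qquad L_\nu=\{h\in\mathbb Z^n: h\cdot z_\nu\equiv0 \bmod N_\nu\}.$$

Write $A_\nu=A_{\Lambda_\nu}$. The measure $P_\nu$ gives each $\lambda\in\Lambda_\nu$ a probability proportional to $\rho(\lambda)$. If $\rho$ is the indicator of $[0,1)^n$, this is the usual rule with $N_\nu$ equally weighted points.

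The scheme is *equidistributed* if each $h\ne0$ belongs to only finitely many $L_\nu$. In that case $A_\nu g\to\int_{\mathbb T}g$ uniformly for trigonometric polynomials. By approximation from above and below, the same holds for every Riemann integrable $g$. Applying this to the periodization of $\phi\rho$, with $\phi$ continuous, shows that $P_\nu$ is defined for all large $\nu$ and converges in distribution to $P$. Since the periodization of $\rho$ is bounded, there is a constant $\kappa$ such that, for all large $\nu$ and all periodic $g\ge0$,

$$\int g(x-\xi)P_\nu(d\xi)\le\kappa A_\nu g(x),\qquad \int g(x-\xi)P(d\xi)\le\kappa\|g\|_1.\tag{2.2}$$

By the Rademacher Theorem, for almost every $x$ the loss $u$ is differentiable at all points of $x+\mathbb Q^n$. For these $x$,

$$\nabla E_u^\nu(x)=\int\nabla u(x-\xi)P_\nu(d\xi).$$

The same formula with $P$ gives $\nabla E_u(x)$ for every $x$.

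An equidistributed scheme is *differentially stable* if, for every locally Lipschitz $u$,

$$\lim_{\nu\to\infty}\nabla E_u^\nu(x)=\nabla E_u(x)\quad\text{for almost every }x.\tag{2.3}$$

It is *strongly unstable* if for every $\epsilon>0$ there is a 1-Lipschitz $u$ such that

- $\|\nabla E_u(x)\|\le\epsilon$ for every $x$;
- for almost every $x$ and every $v$ in the unit ball, $\|\nabla E_u^\nu(x)-v\|\le\epsilon$ for infinitely many $\nu$.

Convergence and divergence almost everywhere both carry over to losses $u(Tx-\xi)$ with a fixed matrix $T$ of full row rank, since preimages of null sets under $T$ are null.

A family $\mathcal F$ of lattices is *maximally bounded* if, for some $C$,

$$\Big\|\sup_{\Lambda\in\mathcal F}A_\Lambda|g|\Big\|_4\le C\|g\|_4\quad\text{for all }g\in L^4(\mathbb T).\tag{2.4}$$

Finite families have this property, and so do nested families, by Doob's inequality. The property is preserved by finite unions. By (2.1), it also passes from $\mathcal F$ and $\mathcal F'$ to $\{\Lambda+\Lambda':\Lambda\in\mathcal F,\ \Lambda'\in\mathcal F'\}$.

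**Proposition 2.1** *An equidistributed scheme whose lattices are maximally bounded is differentially stable.*

Proof:

Restrict $x$ to a ball. Let $g$ be a partial derivative of $u$, set equal to zero outside a larger ball containing all the relevant points $x-\xi$. Let $\tilde g$ be continuous with compact support, and let $\psi$ be the periodization of $|g-\tilde g|$. The integrals of $\tilde g(x-\cdot)$ converge for every $x$. Hence (2.2) gives

$$\limsup_\nu\Big|\int g(x-\xi)\,(P_\nu-P)(d\xi)\Big|\le\kappa\sup_\nu A_\nu\psi(x)+\kappa\|\psi\|_1.$$

We can make $\|\psi\|_4$ arbitrarily small. By (2.4), the left hand side vanishes almost everywhere. ∎

Remark: Since $\|A_\nu\psi\|_1=\|\psi\|_1$, the same argument shows that the gradients converge locally in $L^1$ for every equidistributed scheme. Also, if $u$ is strictly differentiable almost everywhere, then any selection of its Clarke subdifferential is continuous almost everywhere, and (2.3) follows from convergence in distribution. The losses constructed below are therefore neither convex nor piecewise smooth. ∎

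## Section 3. Trees of Lattices

Let $r\ge2$, and consider lattices with duals $L_\ell$ indexed by the binary words $\ell\in\{0,1\}^r$. We say that they form a *tree of height $r$* if there are integer vectors $\sigma$ and $h_c$, one $h_c$ for each word $c$ of length less than $r$, such that

(T1) $h_c+\beta\sigma\in L_\ell$ whenever $\beta\in\{0,1\}$ and the word $c\beta$ is a prefix of $\ell$;

(T2) $t\sigma\notin L_\ell$ for all $\ell$ and all integers $1\le t<r$.

A scheme *contains large trees* if, for every $K$, some of its lattices with indices at least $K$ form a tree of height at least $K$.

We first show that trees produce a small set on which, from most starting points, one of the rules is almost entirely concentrated.

**Lemma 3.1** *Suppose that a scheme contains large trees. Let $0<\epsilon<1$ and $K$ be given. Then there are a finite set $I$ of indices at least $K$, an arbitrarily large integer $M$ divisible by all $N_\nu$ with $\nu\in I$, and a periodic union $U$ of cubes of the grid $M^{-1}\mathbb Z^n$, such that*

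$$|U|<\epsilon,\qquad \Big|\Big\{x:\max_{\nu\in I}A_\nu1_U(x)>1-\epsilon\Big\}\Big|>1-\epsilon.\tag{3.1}$$

Proof:

Choose $\delta>0$ with $3\delta<\epsilon$ and $\delta(1+\log(2/\epsilon))<\epsilon$. Take a tree with indices $\nu(\ell)\ge K$ whose height satisfies $r\ge1/\delta$ and $\log(1+r)>\delta^{-2}$. Let $I$ be its set of indices.

Let $\tau_c$ be independent and uniform on $\Re/\mathbb Z$. Call the word $c\beta$ *open at $x$* if

$$(h_c+\beta\sigma)\cdot x+\tau_c\in[\beta/2,(\beta+1)/2)\pmod 1.$$

Let $F_\ell$ be the set of $x$ at which all nonempty prefixes of $\ell$ are open, and let $F=\bigcup_\ell F_\ell$. By (T1), $F_\ell$ is invariant under $\Lambda_{\nu(\ell)}$.

Fix $x$, and let $\theta=\theta(x)$ be the distance from $\sigma\cdot x$ to the nearest integer. Each of $c0$ and $c1$ is open with probability $1/2$, and both are open with probability $\theta$. These events are independent for different $c$. So the probability $s_i$ that some word of length $i$ has all its nonempty prefixes open satisfies

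$$s_0=1,\qquad s_{i+1}=s_i-\theta s_i^2.$$

Since $1/s_{i+1}-1/s_i=\theta/(1-\theta s_i)\in[\theta,2\theta]$, we obtain

$$\frac1{1+2r\theta(x)}\le\operatorname{Prob}(x\in F)\le\frac1{1+r\theta(x)}.\tag{3.2}$$

Put $U_0=F\cap\{\theta\ge\delta\}$. As $\sigma\ne0$, the function $\theta$ is uniformly distributed on $[0,1/2]$. By (3.2) and the Fubini Theorem, the mean of $|F|$ is at least $\log(1+r)/r$, and the mean of $|U_0|$ is at most $1/(\delta r)$. By the choice of $r$, we can fix the $\tau_c$ so that

$$|U_0|<\delta|F|.\tag{3.3}$$

Let $x\in F_\ell$. The whole coset $x+\Lambda_{\nu(\ell)}$ lies in $F$. By (T2), as $y$ runs over this coset, $\sigma\cdot y$ is uniformly distributed over at least $r$ equally spaced points of the circle. The proportion with $\theta(y)<\delta$ is therefore at most $2\delta+1/r\le3\delta$. Thus

$$\max_{\nu\in I}A_\nu1_{U_0}\ge1-3\delta\quad\text{on }F.\tag{3.4}$$

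Now use random translations, as in Stein [20]. Let $k=\lceil\log(2/\epsilon)/|F|\rceil$. On average, $k$ independent uniform translates of $F$ leave uncovered a set of measure $(1-|F|)^k\le\epsilon/2$. Fix translates that do at least this well, and let $U'$ be the union of the corresponding translates of $U_0$. By (3.3), $|U'|\le\delta(1+\log(2/\epsilon))<\epsilon$. By (3.4), $\max_I A_\nu1_{U'}\ge1-3\delta$ on a set of measure at least $1-\epsilon/2$.

Finally, for all sufficiently large $M$, the set $U'$ can be approximated as closely as we wish in measure by a union $U$ of grid cubes. Since $I$ is finite and each $A_\nu$ is a contraction on $L^1$, a close enough approximation satisfies (3.1). ∎

We next turn these sets into a single loss function.

**Theorem 3.2** *Suppose that an equidistributed scheme contains large trees. Then*

(a) *the scheme is strongly unstable;*

(b) *for every $\eta>0$ there is a set $U\subseteq\mathbb T$ with $|U|<\eta$ and $\limsup_\nu A_\nu1_U=1$ almost everywhere.*

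Proof:

Fix $0<\eta<1$. Apply Lemma 3.1 repeatedly to obtain $I_j$, $M_j$ and $U_j$ for $j=1,2,\dots$, with $M_j$ strictly increasing. At step $j$ use the tolerance

$$\epsilon_j=\eta2^{-j}/n_j,\qquad n_j=1+\sum_{i<j}\sum_{\nu\in I_i}N_\nu.$$

Take the indices in $I_j$ larger than all earlier ones, and so large that

$$A_\nu1_{U_1\cup\dots\cup U_{j-1}}\le2\eta\quad\text{everywhere, for }\nu\in I_j.\tag{3.5}$$

This is possible because the indicator in (3.5) is Riemann integrable with integral less than $\eta$. Let $U=\bigcup_jU_j$, so that $|U|<\eta$.

By the Borel–Cantelli Lemma, for almost every $x$ and all large $j$ there is $\nu_j\in I_j$ with

$$A_{\nu_j}1_{U_j}(x)>1-\epsilon_j.\tag{3.6}$$

This proves (b).

The set of $x$ for which $x+\Lambda_\nu$ meets $\bigcup_{i>j}U_i$ for some $\nu\in I_j$ has measure at most $\sum_{i>j}n_i\epsilon_i=\eta2^{-j}$. So, for almost every $x$, this happens for only finitely many $j$. Let $V_j=U_j\setminus\bigcup_{i\ne j}U_i$. With (3.5) and (3.6), we get

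$$A_{\nu_j}1_{V_j}(x)\ge1-3\eta\quad\text{for almost every $x$ and all large }j.\tag{3.7}$$

Let $o$ be the center of $Q=[0,1]^n$, and let $O$ be the open ball of radius $1/8$ about $o$. For $\|v\|\le1$ define

$$\phi_v(y)=\min\big\{\operatorname{dist}(y,\partial Q),\ \max\{0,\ 1/4+v\cdot(y-o)\}\big\},\qquad y\in Q,$$

and extend it periodically. This function is nonnegative and 1-Lipschitz, vanishes on $\partial Q$, and has gradient $v$ on $O$. Let $v_1,v_2,\dots$ run periodically through a finite $\eta$-net of the unit ball. Put

$$u_j(y)=1_{U_j}(y)\,M_j^{-1}\phi_{v_j}(M_jy),\qquad u=\sup_ju_j.$$

Each $u_j$ is 1-Lipschitz, because it vanishes on the boundaries of the grid cubes. Hence $u$ is 1-Lipschitz.

Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Therefore $\nabla u=0$ almost everywhere outside $U$, and $\nabla u=\nabla u_j$ almost everywhere on $V_j$. The first fact and (2.2) give $\|\nabla E_u(x)\|\le\kappa\eta$ for all $x$. For almost every $x$, the second fact holds at all points of $(x+\mathbb Q^n)\cap V_j$, for all $j$.

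Fix $v$ in the net. By Weyl's metric theorem [11], the multiples of $x$ by any fixed strictly increasing sequence of integers are uniformly distributed in $\mathbb T$ for almost every $x$. So, for almost every $x$, infinitely many $j$ satisfy $v_j=v$ and $M_jx\in O+\mathbb Z^n$. For such $j$, every $y\in x+\Lambda_{\nu_j}$ satisfies $M_jy\in O+\mathbb Z^n$, since $N_{\nu_j}$ divides $M_j$. Thus $\nabla u(y)=v$ at all points of this coset that lie in $V_j$. By (2.2) and (3.7),

$$\|\nabla E_u^{\nu_j}(x)-v\|\le6\kappa\eta$$

for infinitely many $j$. Choosing $\eta$ with $(6\kappa+1)\eta\le\epsilon$ proves (a). ∎

The next lemma finds trees among planar lattices of nearby prime power sizes. Only the lowest digits of the generators are prescribed.

**Lemma 3.3** *Let $p$ be a prime, let $r\ge2$ and $\Delta\ge0$ be integers, and let $D=\Delta+r$ and $m\ge rD$. For a binary word $c=c_1\dots c_i$, put $\zeta_c=\sum_{t\le i}c_tp^{(t-1)D}$. Suppose that for each $\ell\in\{0,1\}^r$,*

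$$m\le m_\ell\le m+\Delta,\qquad a_\ell\equiv\zeta_\ell\pmod{p^{rD}}.\tag{3.8}$$

*Then the lattices $\mathbb Z^2+\mathbb Z(1,a_\ell)/p^{m_\ell}$ form a tree of height $r$.*

Proof:

Let $\sigma=(-p^{m-r},0)$. For $c$ of length $i<r$, let $h_c=p^{m-r-iD}(-\zeta_c,1)$. The exponent is nonnegative, and

$$h_c+\beta\sigma=p^{m-r-iD}(-\zeta_{c\beta},1).$$

If $c\beta$ is a prefix of $\ell$, then $p^{(i+1)D}$ divides $a_\ell-\zeta_{c\beta}$. So $(h_c+\beta\sigma)\cdot(1,a_\ell)$ is divisible by $p^{m-r+D}=p^{m+\Delta}$, which proves (T1). The order of $\sigma$ modulo $L_\ell$ is $p^{m_\ell-m+r}\ge r$, which proves (T2). ∎

Remark: Among any $n+1$ lattices of a scheme whose sizes are powers of $p$, one is contained in the sum of the others. Indeed, their sum modulo $\mathbb Z^n$ is an abelian $p$-group of rank at most $n$, so some $n$ of the generators already generate it. The trees of Lemma 3.3 thus arise without the large independent families used by Rudin [18]. ∎

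## Section 4. Planar Rules

In this section $n=2$, $p$ is a prime, $0\le m_0<m_1<m_2<\cdots$ are integers, and

$$\Lambda_k=\mathbb Z^2+\mathbb Z(1,a_k)/p^{m_k},\qquad e_k=m_k-m_{k-1},\qquad k\ge1.$$

Let $j(k,l)$ be the largest $j\le\min\{m_k,m_l\}$ such that $a_k\equiv a_l\bmod p^j$. The two rules then have exactly $p^{j(k,l)}$ points of $\mathbb T$ in common.

**Theorem 4.1** *Suppose that*

$$j(k,l)\le\max\{e_k,e_l\}\quad\text{for all }k\ne l.\tag{4.1}$$

*Then for every $g\in L^2(\mathbb T)$ and $\alpha>0$,*

$$\Big|\Big\{\sup_kA_k|g|>\alpha\Big\}\Big|\le1000\,\|g\|_2^2/\alpha^2.\tag{4.2}$$

*In particular, the lattices $\Lambda_k$ are maximally bounded.*

Proof:

We begin with two simpler maximal functions. Let $\Gamma_i=p^{-i}\mathbb Z^2$, $B_i=A_{\Gamma_i}$ and $C_k=A_kB_{m_{k-1}}$. Put $B^*g=\sup_{i\ge0}|B_ig|$ and $C^*g=\sup_k|C_kg|$. Since $\Lambda_k\subseteq\Gamma_{m_k}$,

$$C_kg=B_{m_k}g+A_k(B_{m_{k-1}}-B_{m_k})g.$$

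The functions $(B_{m_{k-1}}-B_{m_k})g$ are orthogonal. Use Doob's inequality for the first term, and bound the supremum of the second by the square root of the sum of squares. This gives

$$\|B^*g\|_2\le2\|g\|_2,\qquad\|C^*g\|_2\le3\|g\|_2.\tag{4.3}$$

Next we claim that for $k<l$ and $j=j(k,l)$,

$$\Lambda_k+\Lambda_l=\Gamma_{m_k-j}+\Lambda_l.\tag{4.4}$$

Indeed, $\Lambda_l$ contains $(1,a_l)/p^i$ for all $0\le i\le m_l$. So the left hand side is generated by $\Lambda_l$ and $(0,a_k-a_l)/p^{m_k}$. The right hand side is generated by $\Lambda_l$ and $(0,p^{j-m_k})$. These two vectors generate the same group modulo $\mathbb Z^2$, which proves (4.4).

It suffices to prove (4.2) for $g\ge0$ and for $k\le K$, with $K$ arbitrary. For $k=K,K-1,\dots,1$, define

$$\Phi_k=\sum_{k<l\le K}1_{S_l},\qquad S_k=\{A_kg>\alpha\}\cap\{A_k\Phi_k\le1\},$$

and let $\Phi=\sum_k1_{S_k}$. Each $S_k$ is $\Lambda_k$-invariant. Hence

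$$\|\Phi\|_2^2=\sum_k|S_k|+2\sum_k\int_{S_k}A_k\Phi_k\le3\sum_k|S_k|\le\frac3\alpha\sum_k\int_{S_k}A_kg=\frac3\alpha\int g\Phi.$$

It follows that

$$\|\Phi\|_2\le3\|g\|_2/\alpha.\tag{4.5}$$

Let

$$Z=\{\Phi\ge1\}\cup\{C^*\Phi>1/2\}\cup\{B^*\Phi>1/4\}.$$

By (4.3), $|Z|\le(1+36+64)\|\Phi\|_2^2$. It remains to estimate the set of $x\notin Z$ at which $A_kg(x)>\alpha$ for some $k$. Such an $x$ is not in $S_k$, so $A_k\Phi_k(x)>1$.

For $0\le j\le m_k$, let $\Phi_{k,j}$ be the sum of the $1_{S_l}$ with $l>k$ and $j(k,l)=j$. By (2.1) and (4.4),

$$w_{k,j}:=A_k\Phi_{k,j}=B_{m_k-j}\Phi_{k,j}\le B^*\Phi.\tag{4.6}$$

If $j\le e_k$, then $m_k-j\ge m_{k-1}$, so $w_{k,j}$ is $\Gamma_{m_{k-1}}$-invariant and equals $C_k\Phi_{k,j}$. These terms therefore sum to at most $C^*\Phi$. At our point $x$, the remaining terms have a sum $W>1/2$, and by (4.6) each is at most $1/4$. Consequently,

$$Y_k(x):=\sum_{j,j'>e_k,\ j\ne j'}w_{k,j}(x)w_{k,j'}(x)\ge W(W-1/4)>1/8.\tag{4.7}$$

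We will show that

$$\sum_k\int Y_k\le\|\Phi\|_2^2.\tag{4.8}$$

Say that an ordered pair $(l,l')$ *belongs to $k$* if $l,l'>k$ and the numbers $j(k,l)$ and $j(k,l')$ are distinct and greater than $e_k$. Then $\int Y_k$ is the sum of $\int A_k1_{S_l}\cdot A_k1_{S_{l'}}$ over the pairs belonging to $k$.

Consider such a pair, say with $j:=j(k,l)<j(k,l')$. Then $j<m_k$, the exact power of $p$ dividing $a_k-a_l$ is $p^j$, and $p^{j+1}$ divides $a_k-a_{l'}$. Thus $j(l,l')=j$. Using (4.4) twice, with $m_l,m_{l'}>m_k$, we find

$$\Lambda_l+\Lambda_{l'}\supseteq\Gamma_{m_k-j}+\Lambda_l\supseteq\Lambda_k.$$

So $A_kA_lA_{l'}=A_lA_{l'}$. These operators are commuting orthogonal projections, and $A_l$, $A_{l'}$ fix $1_{S_l}$, $1_{S_{l'}}$ respectively. Therefore

$$\int A_k1_{S_l}\cdot A_k1_{S_{l'}}=\int (A_kA_lA_{l'}1_{S_l})\,1_{S_{l'}}=|S_l\cap S_{l'}|.\tag{4.9}$$

A pair belongs to at most one $k$. For, as just seen, if $(l,l')$ belongs to $k$ and $j=j(l,l')$, then $e_k<j\le m_k$ and $a_k\equiv a_l\bmod p^j$. If it also belonged to $k'\ne k$, we would have $j(k,k')\ge j>\max\{e_k,e_{k'}\}$, contrary to (4.1). Summing (4.9) now gives (4.8).

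By (4.7) and (4.8), the remaining set has measure at most $8\|\Phi\|_2^2$. The total is at most $109\|\Phi\|_2^2$, and (4.5) yields (4.2). The maximal operator is also bounded on $L^\infty$, so the Marcinkiewicz interpolation theorem gives (2.4). This completes the proof. ∎

## Section 5. Random and Arbitrary Generators

Given the sizes $N_\nu$ and a prime $p$, let $p^{m_\nu}$ be the largest power of $p$ dividing $N_\nu$. We call $p$ *sparse* if the $m_\nu$ are bounded. We also call it sparse if, for some $\bar m$, the exponents exceeding $\bar m$ can be listed with multiplicity as $\mu_1\le\mu_2\le\cdots$, and

$$\sum_kp^{\mu_k-\mu_{k+R}}<\infty\quad\text{for some }R\ge1.\tag{5.1}$$

If all sizes are powers of $p$, this says that $\sum_\nu N_\nu/N_{\nu+R}<\infty$ for some $R$.

**Theorem 5.1** *Suppose that*

(i) *$n\ge2$, $N_1<N_2<\cdots$ and $\sum_\nu1/N_\nu<\infty$;*

(ii) *the last $n-1$ coordinates of $z_\nu$ are uniform on $\{0,\dots,N_\nu-1\}$, independently over coordinates and over $\nu$.*

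*Then, with probability one, the scheme is equidistributed and the following hold:*

(a) *if $n=2$, only finitely many primes divide the sizes, and each of them is sparse, then the lattices are maximally bounded and the scheme is differentially stable;*

(b) *in every other case, and in particular whenever $n\ge3$, the scheme contains large trees and is strongly unstable.*

Proof:

Let $h\ne0$. If $h_i\ne0$ for some $i\ge2$, then $\operatorname{Prob}(h\in L_\nu)\le|h_i|/N_\nu$. Otherwise $h\notin L_\nu$ once $N_\nu>|h_1|$. Equidistribution follows from (i) and the Borel–Cantelli Lemma. By Proposition 2.1 and Theorem 3.2, it suffices to prove maximal boundedness in (a) and to find large trees in (b).

Write $a_\nu$ for the second coordinate of $z_\nu$, and $b_\nu$ for the third if $n\ge3$. For a prime $p$, put $\Lambda_{\nu,p}=\mathbb Z^n+\mathbb Zz_\nu/p^{m_\nu}$. Then $\Lambda_\nu=\sum_p\Lambda_{\nu,p}$.

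A tree among the $\Lambda_{\nu,p}$ gives a tree among the $\Lambda_\nu$ with the same indices. To see this, multiply $\sigma$ and all $h_c$ by the product of the numbers $N_\nu/p^{m_\nu}$ over those indices. This gives (T1), and it preserves (T2) because the product is prime to $p$.

(a). Maximal boundedness is preserved by sums of families, so it suffices to treat the $\Lambda_{\nu,p}$ for one sparse prime. Indices with bounded exponent give only finitely many distinct lattices. Renumber the other indices as in (5.1), and put $e_k=\mu_k-\mu_{k-2R}$ for $k>2R$. The inequality between arithmetic and geometric means gives

$$p^{-e_k/2}\le\tfrac12\big(p^{\mu_{k-2R}-\mu_{k-R}}+p^{\mu_{k-R}-\mu_k}\big),$$

so $\sum_kp^{-e_k/2}<\infty$. In particular, $e_k>0$ for large $k$. For $k\ne l$,

$$\operatorname{Prob}\big(j(k,l)>\max\{e_k,e_l\}\big)\le p^{-\max\{e_k,e_l\}}\le p^{-e_k/2}p^{-e_l/2}.$$

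These bounds are summable over all pairs. So, with probability one, after finitely many indices are discarded, each residue class of $k$ modulo $2R$ satisfies the hypotheses of Theorem 4.1. This proves (a).

(b). We distinguish three cases. In the first two, let $r\ge2$ and $K$ be given, and treat the words $\ell\in\{0,1\}^r$ one after another.

*Case 1: infinitely many primes divide the sizes.* Fix integers $a$ and $N'\ge1$. Infinitely many $N_\nu$ have a prime factor greater than $\max\{r,N'\}$. For each of them, independently, the congruence $a_\nu\equiv a\bmod\gcd(N_\nu,N')$ has probability at least $1/N'$. So, with probability one, it holds for infinitely many such $\nu$, simultaneously for all $a$, $N'$ and $r$.

Start with $a=0$ and $N'=1$. For the word $\ell$, choose such an index $\nu=\nu(\ell)\ge K$, with prime factor $q_\ell>\max\{r,N'\}$. Since $\gcd(N_\nu,N')$ divides $N_\nu/q_\ell$, we can change $a$, without changing it modulo $N'$, so that

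$$a_\nu-a\equiv N_\nu/q_\ell\pmod{N_\nu}.$$

Then replace $N'$ by $N'N_\nu$. At the end, all these congruences hold together, and the primes $q_\ell$ are distinct.

Let $\sigma=(-a,1,0,\dots,0)$. Then $t\sigma\in L_{\nu(\ell)}$ if and only if $q_\ell$ divides $t$, which gives (T2). By the Chinese Remainder Theorem, choose $t_c$ with $t_c\equiv-\beta\bmod q_\ell$ whenever $c\beta$ is a prefix of $\ell$. The vectors $h_c=t_c\sigma$ satisfy (T1).

*Case 2: $n\ge3$ and only finitely many primes divide the sizes.* Some prime $p$ has unbounded exponents $m_\nu$. Put $t=r^2$. By Lemma 3.3 with $\Delta=0$, the planar lattices $\mathbb Z^2+\mathbb Z(1,\zeta_\ell)/p^t$ form a tree of height $r$. We transfer this tree to the scheme.

With probability one, for all integers $a,b$ and $s,t\ge0$, infinitely many $\nu$ satisfy

$$m_\nu\ge s+t,\qquad(a_\nu,b_\nu)\equiv(a,b)\pmod{p^s}.$$

Start with $a=b=s=0$. For the word $\ell$, choose such an index $\nu=\nu(\ell)\ge K$. Replace $(a,b)$ by $(a_\nu,b_\nu)-p^{m_\nu-t}(1,\zeta_\ell)$, which does not change it modulo $p^s$. Then replace $s$ by $m_\nu$. At the end, for every $\ell$ and $\nu=\nu(\ell)$,

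$$(a_\nu-a,\ b_\nu-b)\equiv p^{m_\nu-t}(1,\zeta_\ell)\pmod{p^{m_\nu}}.$$

For $h\in\mathbb Z^2$, put $Jh=(-ah_1-bh_2,h_1,h_2,0,\dots,0)$. Then

$$Jh\cdot z_\nu\equiv p^{m_\nu-t}(h_1+\zeta_\ell h_2)\pmod{p^{m_\nu}}.$$

So $Jh$ lies in the dual of $\Lambda_{\nu(\ell),p}$ exactly when $h$ lies in the dual of the $\ell$th planar lattice. Applying $J$ to the vectors of the planar tree gives a tree among the $\Lambda_{\nu(\ell),p}$.

*Case 3: $n=2$ and some prime $p$ is not sparse.* Fix $r\ge2$, and let $R=2^r$. We show that, with probability one, infinitely many disjoint sets of indices carry a tree of height $r$.

Suppose first that infinitely many values $m$ each occur at least $R$ times among the exponents. For each such $m\ge r^2$, match $R$ of the corresponding indices with the words $\ell$. Condition (3.8), with $\Delta=0$, holds with probability $p^{-Rr^2}$, independently for different $m$. So it holds infinitely often.

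Otherwise, all large values occur fewer than $R$ times. We can then list the large exponents as $\mu_1\le\mu_2\le\cdots$, with $\sum_kp^{-\mu_k}<\infty$. Since $p$ is not sparse, the series in (5.1) diverges for every shift. Put

$$\Delta_k=\mu_{k+R}-\mu_k,\qquad D_k=\Delta_k+r,\qquad s=Rr.$$

We have

$$p^{\mu_k-\mu_{k+sR}}=\prod_{i=0}^{s-1}p^{-\Delta_{k+iR}}\le\frac1s\sum_{i=0}^{s-1}p^{-s\Delta_{k+iR}}.$$

Hence $\sum_kp^{-sD_k}=\infty$. The terms with $\mu_k<rD_k$ are at most $p^{-\mu_k}$, so the series still diverges when they are removed.

For each remaining $k$, match the indices in positions $k,\dots,k+R-1$ with the words $\ell$. Condition (3.8), with $m=\mu_k$ and $\Delta=\Delta_k$, has probability exactly $p^{-sD_k}$. These events are independent within each residue class of $k$ modulo $R$, and in some class their probabilities have infinite sum. By the second Borel–Cantelli Lemma, infinitely many occur. Lemma 3.3 supplies the trees. This completes the proof. ∎

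The summability in (i) cannot be dropped. Without it, $a_\nu=0$ infinitely often with probability one, and the scheme is not equidistributed.

For $n\ge3$, Theorem 5.1 shows that no growth condition makes every choice of generators stable. In the plane there is such a condition.

**Theorem 5.2** *Suppose that $n=2$ and $N_\nu=p^{m_\nu}$, where $p$ is a prime and $1\le m_1<m_2<\cdots$. The following two statements are equivalent:*

(a) *every equidistributed scheme with these sizes is differentially stable;*

(b) *$\liminf_\nu m_{\nu+R}/m_\nu>1$ for some $R$.*

*If (b) holds, the lattices are maximally bounded for every choice of generators. If it fails, some equidistributed scheme with these sizes contains large trees and is strongly unstable.*

Proof:

Assume (b). For a suitable multiple $R'$ of $R$, we have $m_{\nu+R'}\ge2m_\nu$ for all large $\nu$. Renumber one residue class modulo $R'$, omitting its first terms. For $k<l$ in this class,

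$$j(k,l)\le m_k\le m_{l-1}\le m_l-m_{l-1}.$$

Theorem 4.1 applies to each class, so the lattices are maximally bounded. Proposition 2.1 gives (a).

Assume that (b) fails. For each $r\ge2$, with $R=2^r$, there are arbitrarily large $k$ such that

$$m_k\ge2rD,\qquad\text{where } D=m_{k+R}-m_k+r.$$

Choose one such block $k,\dots,k+R-1$ for each $r$, with the blocks disjoint. On it, prescribe the $a_\nu$ modulo $p^{rD}$ as in (3.8). By Lemma 3.3, every scheme obeying these prescriptions contains large trees.

Choose the $a_\nu$ uniformly at random modulo $N_\nu$, subject to the prescriptions. Each has at least $p^{m_\nu/2}$ possible values. If $h_2\ne0$, then $\operatorname{Prob}(h\in L_\nu)\le|h_2|p^{-m_\nu/2}$, which is summable. A nonzero $h$ with $h_2=0$ lies in only finitely many $L_\nu$. So almost every choice is equidistributed, and Theorem 3.2 applies. ∎

## Section 6. Application in Algorithms

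The gradient method of Birge and Qi [2] uses $\nabla E_u^\nu$ in two ways. It supplies a descent direction, and a small norm signals approximate stationarity. In a strongly unstable scheme, both signals can be wrong at arbitrarily high levels of refinement.

**Corollary 6.1** *Suppose that a scheme is strongly unstable. Let $d$ be a vector of norm $1/2$, and let $0<\epsilon<1/4$. Then there is a Lipschitz loss $u$ such that*

(a) *$\|\nabla E_u(x)-d\|\le\epsilon$ for all $x$, so that $\nabla E_u$ never vanishes;*

(b) *for almost every $x$, each of the inequalities $\|\nabla E_u^\nu(x)\|\le\epsilon$ and $\|\nabla E_u^\nu(x)+d\|\le\epsilon$ holds for infinitely many $\nu$.*

Proof:

Add the linear function $y\mapsto d\cdot y$ to the loss in the definition of strong instability, and take $v=-d$ and $v=-2d$. ∎

This concerns refinement at a fixed point $x$. It does not assert that the iterates of a particular method diverge. The difficulty can be avoided in every dimension by using an equidistributed scheme of nested lattices, as in the extensible rules of [8]. Such a scheme is stable by Proposition 2.1, which in this case is Jessen's argument. Theorem 5.1 shows what is lost when the generator is instead drawn afresh at each refinement.

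The results also apply to integration. If $x$ is uniform on $\mathbb T$, then $A_\nu g(x)$ is the randomly shifted lattice estimator of Cranley and Patterson [5], with one shift used for all $\nu$. Owen and Rudolf [14] proved a strong law of large numbers for scrambled nets. For shifted lattice rules we have the following.

**Corollary 6.2** *Consider an equidistributed scheme.*

(a) *If its lattices are maximally bounded, then $A_\nu g\to\int_{\mathbb T}g$ almost everywhere for every $g\in L^4(\mathbb T)$.*

(b) *If it contains large trees, then there are sets $U$ of arbitrarily small measure whose estimated measure $A_\nu1_U(x)$ has upper limit one for almost every shift $x$.*

*Thus, under their respective hypotheses, Theorems 5.1 and 5.2 also give necessary and sufficient conditions for this strong law to hold for all bounded measurable integrands.*

Proof:

Part (a) holds for trigonometric polynomials and extends to $L^4$ by (2.4). Part (b) is Theorem 3.2 (b). ∎

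Our classification is in terms of the sizes, for random or worst-case generators. We have not characterized the stable schemes individually. In particular, we do not know whether every equidistributed scheme without large trees is stable, and we do not settle the classical problem of describing all convergent sequences of Riemann sums in one dimension.
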